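# Imitating the ideal multi-parameter filter when the level of Gaussian noise is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Brien and Holt showed that one "ideal" filter minimizes both the expected solution error and the expected prediction error of a linear system over a multi-parameter class of filters. That filter depends on the unknown solution. We prove a counterpart for estimators computed from the data, assuming an overdetermined system and Gaussian white noise of unknown variance. An estimator is judged by the factor by which its error may exceed the ideal error, apart from a prescribed fraction $\alpha\le\frac12$ of the Gauss–Markov error. For every matrix we find the least possible factor to within absolute constants, and we construct one filter which attains this order for both errors. When the factor is of larger order than $\log(1/\alpha)$, we also find its leading constant. If this is so for both errors and the number of spare equations tends to infinity, one filter attains both leading constants.

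## 1. Introduction

Suppose that a vector $x$ is to be recovered from the data
$$z=Ax+u,$$
where $A$ is a real $m\times n$ matrix of rank $r\ge1$. We assume that (i) the number $\nu=m-r$ of spare equations is positive, (ii) the components of $u$ are independent $N(0,\sigma^2)$ variables with $\sigma$ unknown, and (iii) $x$ is orthogonal to the kernel of $A$. Two errors of an estimate $\hat x$ are of interest,
$$X=\|\hat x-x\|^2,\qquad Y=\|A\hat x-Ax\|^2 .$$
They are very different when $A$ is ill-conditioned, as it is when it comes from an integral equation of the first kind. Expected values are written $\langle\ \rangle$.

Regularization damps the components of the data along the singular vectors of $A$, and generalized cross-validation (GCV) chooses the damping without knowledge of $\sigma$ (Golub, Heath and Wahba [7]). O'Brien and Holt [11] gave each component its own parameter. Their main result is that $\langle X\rangle$, $\langle Y\rangle$ and the expected GCV function then have a common minimizer, the ideal filter. Since this depends on $x$ and $\sigma$, they proposed to minimize the observed GCV function instead, and showed how to do so (see also Yanagihara [15]). They gave no error bound for this substitute. We shall see that at $x=0$, where the ideal errors vanish, it retains more than $0.33$ of the Gauss–Markov errors.

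How much of the simultaneous optimality survives for computable estimators? For each of the two errors, we ask for the least $\Lambda$ such that some estimator satisfies
$$\langle\text{error}\rangle\le\Lambda\,\langle\text{ideal error}\rangle+\alpha\,\langle\text{Gauss–Markov error}\rangle\quad\text{for all }x\text{ and }\sigma, \tag{1}$$
where $0<\alpha\le\frac12$ is prescribed. We then ask whether one estimator will serve for both errors at this $\alpha$. Put $L=\log(1/\alpha)$.

When $\sigma$ is known, thresholding answers these questions. Donoho and Johnstone [5] found the optimal factor $2\log r$, asymptotically, for $Y$ with $\alpha=1/r$. Related results are due to Foster and George [6] and Peng [12]. Johnstone and Silverman [10] allowed unequal variances, which covers $X$, and Rochet [13] treated inverse problems directly.

When $\sigma$ is unknown, the published bounds known to us restrict the competing filters or the solution. Beran and Dümbgen [2] treat classes of small entropy, such as the monotone filters, and Golubev [8] and Jahn and Kirilin [9] treat one-parameter families. Closest to our problem, Baraud, Giraud and Huet [1] bound $Y$ for penalized selection among subsets, and obtain a logarithmic factor for sufficiently sparse solutions. Verzelen [14] shows that ignorance of $\sigma$ can be much more costly for certain underdetermined systems.

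Here we restrict neither the filters, the solution nor the singular values. Theorem 1 determines the least $\Lambda$ to within absolute constants. One filter attains this order for $X$, for $Y$, and for every weighted error which stresses the small singular values at least as much as the large ones. Theorem 2 shows that, for large $\nu$, one filter is optimal for both $X$ and $Y$ up to a factor $1+\varepsilon$ and an additive term of order $L$. Theorem 3 gives the leading constant for fixed $\nu$ as $\alpha\to0$. Unlike the answer for known $\sigma$, ours depends on the shape of the spectrum. For $X$, it has order $L+\alpha^{-2/\nu}$ if the singular values decay polynomially and $L\le r$, but order $\nu(\alpha^{-2/\nu}-1)$ if they decay geometrically.

## 2. Class of estimators and measure of performance

Let $A=USV^*$ be a singular value decomposition, with the non-zero singular values first and in *increasing* order, $s_1\le\dots\le s_r$. Put
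$$b=U^*Ax,\qquad c=U^*z=b+\sigma\xi,\qquad R=\sum_{i>r}c_i^2 .$$
The $\xi_i$ are independent standard normal variables, and $b_i=0$ for $i>r$. Nothing is lost by taking $\hat x$ orthogonal to the kernel, so an estimator is described by $\hat b=U^*A\hat x$. For weights $w_1\ge\dots\ge w_r>0$ write
$$\|b\|_w^2=\sum_{i\le r}w_ib_i^2,\qquad W=\sum_{i\le r} w_i,\qquad W(J)=\sum_{i\in J}w_i .$$
Then $\|\hat b-b\|_w^2$ is $X$ if $w_i=s_i^{-2}$ and $Y$ if $w_i=1$. In these cases we replace the subscript $w$ by $X$ or $Y$.

A filter $F$ gives $\hat b_i=f_ic_i$, where $0\le f_i\le1$. The Gauss–Markov estimator has $f_i=1$ and expected error $\sigma^2W$. The ideal filter of [11] and its expected error are
$$f_i=\rho_i=\frac{b_i^2}{b_i^2+\sigma^2},\qquad I=\sigma^2\sum w_i\rho_i .$$
Thus (1) reads $\langle\|\hat b-b\|_w^2\rangle\le\Lambda I+\alpha\sigma^2W$. Let $\Lambda_w(F)$ be the least such $\Lambda$ for a data-dependent filter $F$. Let $\Lambda_w$ be the infimum of the admissible $\Lambda$ over *all* measurable estimators, filtered or not.

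The GCV minimizer of [11, Lemma 2] is $f_i=(1-t/c_i^2)_+$, where the algorithm starts with $t=R/\nu$ and can only decrease $t$. At $b=0$, Jensen's inequality applied to $R$ gives
$$\langle f_i^2c_i^2\rangle\ge\sigma^2\langle(\xi_i^2-1)_+^2/\xi_i^2\rangle>0.33\,\sigma^2 .$$
So for this filter (1) fails for every $\Lambda$ once $\alpha\le0.33$.

To describe $\Lambda_w$, put
$$\gamma_N=\alpha^{-2/N},\qquad d_j=1+\sum_{i\ge j+2}\frac{w_i}{w_1},\qquad Q=\sum w_i\xi_i^2,\qquad q=1+\frac\nu2,\qquad \mu_w=\langle Q^q\rangle^{1/q},$$
and define
$$\Theta_w=\max\left\{\frac{e\mu_w}{W}(\gamma_\nu-1),\ \max_{0\le j<r}\frac{\nu+j}{d_j}(\gamma_{\nu+j}-1)\right\}. \tag{2}$$
The term $j=r-1$ shows that $\Theta_w\ge2L$. Gaussian integration by parts gives $\langle Q^q\rangle=W\langle Q^{\nu/2}\rangle+\nu\langle Q^{\nu/2-1}\sum w_i^2\xi_i^2\rangle$. Hence, with Jensen's inequality,
$$\langle Q^q\rangle\le(W+\nu w_1)\langle Q^{\nu/2}\rangle,\qquad W\le\mu_w\le W+\nu w_1 . \tag{3}$$

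Throughout, $\eta>0$ is smaller than a suitable absolute constant. Unless we say otherwise, $C,C_0,C_1,\dots$ and $\nu_0$ depend only on $\eta$, and the constants in $O(\eta)$ are absolute. By *summation by parts* we mean the fact that inequalities between all the partial sums $\sum_{i\le p}$ of two sequences imply the same inequality between their $w$-weighted sums.

## 3. Limit on computable estimators

A Gaussian signal observed with little noise can resemble pure noise of a higher level. This device is used in [4] and [14], and we combine it with a constraint on the error at the origin, in the manner of Brown and Low [3]. The index $j$ in (2) counts the components which are left without signal.

**LEMMA 1.** *The ratio $\Lambda_w/\Theta_w$ is bounded below by a positive absolute constant. If $\nu\ge\nu_0$, then $\Lambda_w\ge(1-O(\eta))\Theta_w-CL$.*

**PROOF.** Let an estimator satisfy (1). Since the minimax error is $\sigma^2W$, we have $\Lambda\ge1-\alpha\ge\frac12$. Take $\sigma=1$, and let the $b_i$ independently equal $\sqrt{2L}$ with probability $\alpha$, and $0$ otherwise. The Bayes error in each component is
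$$2L\alpha\left\langle\frac{1-\alpha}{1-\alpha+\exp(\sqrt{2L}\,\xi_1)}\right\rangle\ge\frac{L\alpha}3 .$$
Therefore $L/3\le\Lambda+1$, and
$$\Lambda\ge L/9. \tag{4}$$

Now fix $0\le j<r$, $N=\nu+j$ and $J=\{1\}\cup\{j+2,\dots,r\}$, so that $W(J)=d_jw_1$. For $t\ge W/2$ put
$$P=\Pr\Big(\sum_{i\in J}w_i\xi_i^2\ge t\Big),\qquad \lambda=e^{2\eta-1}\Big(\frac{2\alpha}{\eta^2P}\Big)^{2/N},$$
and suppose for the moment that $\lambda\le\eta$. Take $\sigma^2=\lambda$ and $b_i=0$ outside $J$. On $J$, take independent $N(0,1-\lambda)$ variables conditioned on $\|b\|_w^2\ge(1-\lambda)t$, an event of probability $P$.

The density of $(c_i)_{i\in J}$ is then at most $1/P$ times the standard normal density. Let $E$ be the event that the other $N$ components of $c$ have sum of squares at least $(1-\eta)\lambda N$. On $E$, the density of $c$, relative to its law for $b=0$ and $\sigma=1$, is at most
$$P^{-1}\lambda^{-N/2}e^{-(1-\eta)(1-\lambda)N/2}\le\eta^2/(2\alpha).$$
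By (1) at the origin, $\langle\|\hat b\|_w^21_E\rangle\le\eta^2W/2\le\eta^2t$ under the new law. Minkowski's inequality and (1) now give
$$\lambda(\Lambda d_jw_1+\alpha W)\ge t\Big(\sqrt{(1-\eta)\Pr E}-\eta\Big)^2 .$$
Here $\lambda\alpha W\le\eta t$. Also $\Pr E=\Pr(\chi_N^2\ge(1-\eta)N)$ exceeds a positive absolute constant and tends to one as $N\to\infty$. Consequently
$$\Lambda\ge\theta\,\frac{e\gamma_N\,tP^{2/N}}{d_jw_1}, \tag{5}$$
where $\theta\ge1/C$ always, and $\theta\ge1-O(\eta)$ if $\nu\ge\nu_0$. We make three choices of $j$ and $t$.

(i) If $d_j\le N$, take $t=Nw_1$. This is allowed because $W\le(j+d_j)w_1$. We have $P\ge\Pr(\xi_1^2\ge N)\ge e^{-N/2}/(C\sqrt N)$, so (5) gives $\Lambda\ge\theta N\gamma_N/d_j$, with a new $\theta$ of the same kind.

(ii) Take $j=0$ and $t=W/2$. Since $\langle Q^2\rangle\le3W^2$, the Paley–Zygmund inequality gives $P\ge1/12$. So $\Lambda\ge\gamma_\nu/C$.

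(iii) Take $j=0$ and $\nu\ge\nu_0$. By (3), the values $Q>2(W+\nu w_1)$ contribute at most half of $\langle Q^{\nu/2}\rangle$. The values $Q<W/2$ contribute at most a quarter, and (3) also gives $\langle Q^{\nu/2}\rangle\ge\mu_w^{\nu/2}/(1+\nu)$. Cover the remaining range by at most $C\nu$ intervals $[t,(1+\eta)t]$, with $t$ in that range. For one of them,
$$((1+\eta)t)^{\nu/2}P\ge\mu_w^{\nu/2}/(C\nu^2).$$
Thus $tP^{2/\nu}\ge(1-2\eta)\mu_w$, and $\Lambda\ge(1-O(\eta))e\gamma_\nu\mu_w/W$. Note that $t\le C\mu_w$, because $\mu_w\ge W$ and $\mu_w\ge\nu w_1\Pr(\xi_1^2\ge\nu)^{1/q}\ge\nu w_1/C$.

In all three cases $P^{2/N}\ge1/C$. If $\lambda>\eta$, it follows that $\gamma_N\le C$. The corresponding term of (2) is then at most $CL$, by (3) and the inequality $N(\gamma_N-1)\le2L\gamma_N$. The terms with $d_j>N$ are smaller than the first term of (2). Hence (i) and (iii) prove the second assertion.

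By (3), the first term of (2) is at most $e(1+\nu/d_0)(\gamma_\nu-1)$. So (i), (ii) and (4), with $\eta$ fixed, prove the first assertion. ∎

## 4. Algorithm for the filter

Like the algorithm of [11], ours pools small components of the data with the residual to estimate $\sigma^2$. As in [1], each choice of components is charged for its complexity.

Let $a=\alpha/(2C_0)$ and $\ell=\log(1/a)$. The constant $C_0\ge1$, and the constant $M$ below, will be fixed in Lemma 2. Consider the sets $G\subseteq\{1,\dots,r\}$ whose elements are all at most $|G|/\eta$, including the empty set. For such a set put
$$j=|G|,\qquad k=|G\setminus\{1,\dots,j\}|,\qquad N=\nu+j,\qquad \pi_G^{-1}=(j+1)^3\binom jk\binom{\lfloor j/\eta\rfloor}k .$$
Counting the sets with given $j$ and $k$ shows that $\sum\pi_G\le\sum(j+1)^{-2}<2$. Define
$$\tau_G=(a\pi_G)^{-2/N}\Big(R+\sum_{i\in G}c_i^2\Big),\qquad v_G=e\tau_G/N .$$
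Let $\mu_i=\langle(\chi_i^2)^q\rangle^{1/q}$. These numbers increase with $i$, and $i\le\mu_i\le i+\nu$ by (3).

*Noise level.* Compute
$$v=\min_Gv_G,\qquad\tau=\min\{2\ell v,\ \min_G\tau_G\},\qquad\bar c_i^{\,2}=\min(c_i^2,8\tau).$$

*Tests.* For each $i\le r$, examine the following conditions:

(a) $c_i^2>8\tau$;

(b) $\sum_{l\le i}(\bar c_l^{\,2}-Mv)_+>(1+\eta)^2\tau+\eta^2iv$;

(c) $\sum_{l\le i}\bar c_l^{\,2}>(1+4\eta)v_\emptyset\mu_i$;

(d) $i\le L/\eta$ and $\sum_{l\le r}s_l^{-2}\bar c_l^{\,2}>(1+4\eta)v_\emptyset\mu_X$.

*Exit.* The filter $F^\circ$ has $f_i=1$ if (a) or (b) holds, and $f_i=0$ otherwise. The filter $F^\sharp$ has $f_i=1$ if any of the four conditions holds, and $f_i=0$ otherwise.

For given $j$ and $k$, the best $G$ takes the $j-k$ smallest $c_i^2$ with $i\le j$ and the $k$ smallest with $j<i\le\min(r,j/\eta)$. The moments do not depend on the data, and once they are tabulated the algorithm needs $O(r^2\log(2r))$ operations. Both filters are unchanged when the data are rescaled, so we take $\sigma=1$ in analysing them.

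## 5. Stability

From now on let $J=\{i:b_i^2>1/\eta\}$. Then $W(J)\le(1+\eta)I$, and $b_i^2\le(1+1/\eta)\rho_i$ outside $J$. For any filter, write $\hat b_i-b_i$ as $f_i\xi_i-(1-f_i)b_i$ outside $J$, and as $\xi_i-(1-f_i)c_i$ on $J$. This gives
$$\langle\|\hat b-b\|_w^2\rangle\le(1+\eta)(\mathcal V+\mathcal D)+CI, \tag{6}$$
where
$$\mathcal V=\sum_{i\notin J}w_i\langle f_i^2\xi_i^2\rangle,\qquad\mathcal D=\sum_{i\in J}w_i\langle(1-f_i)^2c_i^2\rangle .$$
The first quantity measures the noise which is passed, and the second the signal which is discarded.

**LEMMA 2.** *The constants $M$ and $C_0$ can be chosen so that $\mathcal V\le\frac12\alpha W+CLI$. This holds for $F^\circ$ with all non-increasing weights, and for $F^\sharp$ with the weights of $X$ and of $Y$.*

**PROOF.** It suffices to show that $\mathcal V\le C_0aW+C\ell I$ for every $a\le\frac14$, with constants independent of $a$.

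The estimates $v$ and $\tau$ depend on the components being tested, and we deal with this first. Suppose that $c_1,\dots,c_m$ are any independent variables with densities bounded by $(2\pi)^{-1/2}$. Then $\langle e^{-\lambda c_i^2/2}\rangle\le\lambda^{-1/2}$ for $\lambda>0$. Using Markov's inequality with $\lambda=e/t$ for the second bound, we find
$$\langle e^{-\lambda\tau_G/2}\rangle\le a\pi_G\lambda^{-N/2},\qquad\Pr(v_G\le t)\le a\pi_Gt^{N/2}. \tag{7}$$
Hence $\Pr(v\le1)\le2a$. Since $e^{-\tau/2}\le\sum_Ge^{-\tau_G/2}+a+1_{\{v\le1\}}$, we also have $\langle e^{-\tau/2}\rangle\le5a$.

Let $g_l$ be functions with finite Gaussian mean and $1\le g_l(t)\le e^{t^2/2}$. Multiplying the density of each $\xi_l$ by $g_l$ and renormalizing preserves both independence and the density bound. Therefore
$$\Big\langle\big(e^{-\tau/2}+1_{\{v\le1\}}\big)\prod_lg_l(\xi_l)\Big\rangle\le7a\prod_l\langle g_l(\xi_l)\rangle . \tag{8}$$

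Fix $i\notin J$, and call $\langle\xi_i^21_E\rangle$ the *cost* of an event $E$. The indicator of (a) is at most $C\exp(\xi_i^2/8-\tau/2)$. By (8) with $g_i(t)=e^{t^2/4}$ and the other $g_l=1$, both (a) and $\{v\le1\}$ cost at most $Ca$. We may now restrict attention to $\{v>1\}$.

Outside $J$ we have $c_l^2\le(1+\eta)\xi_l^2+(1+1/\eta)^2\rho_l$. On $J$ we have $\bar c_l^{\,2}\le16\ell v$ and $\rho_l\ge\frac12$. So, for all $l$,
$$\bar c_l^{\,2}\le(1+\eta)\xi_l^2+C_1\ell v\rho_l . \tag{9}$$
Put $h_i=\sum_{l\le i}\rho_l$, and call $i$ *sparse* if $C_1\ell h_i\le\eta^2i/2$. Every non-sparse $i\le p$ is less than $C\ell h_p$, so there are at most $C\ell h_p$ of them. By summation by parts, the non-sparse indices contribute at most $C\ell I$ to $\mathcal V$. Let $i$ be sparse.

For (b), put
$$g(t)=\exp\frac{((1+\eta)t^2-M)_+}{2(1+\eta)^2},$$
and choose $M$, by dominated convergence, so that $\langle g(\xi_1)\rangle\le e^{\eta^2/8}$. By (9), condition (b) implies
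$$1\le e^{-\tau/2-\eta^2i/8}\prod_{l\le i}g(\xi_l).$$
Since $t^2g(t)\le Ce^{t^2/(2+\eta)}$, inequality (8) bounds its cost by $Ca$.

Let $Q'$ be any non-zero, non-negative combination of $\xi_1^2,\dots,\xi_r^2$, and let $\mu'=\langle Q'^q\rangle^{1/q}$. The variable $v_\emptyset$ is independent of $\xi_1,\dots,\xi_r$. By (7), Hölder's inequality and (3), the event
$$Q'>(1+\eta)v_\emptyset\mu' \tag{10}$$
costs at most $a(1+\nu)(1+\eta)^{-\nu/2}\le Ca$. By (9) and $v\le v_\emptyset$, condition (c) implies (10) with $Q'=\sum_{l\le i}\xi_l^2$.

It remains to treat (d), for which we take $Q'=\sum s_l^{-2}\xi_l^2$. Consider first the weights of $X$. If $C_1\ell I\le\eta W$, then (9) shows that (d) implies (10). Otherwise $\mathcal V\le W\le C\ell I$.

Now consider the weights of $Y$. If $I<\eta(1+1/\eta)^{-2}$, then $J$ is empty and $c_l^2\le(1+\eta)\xi_l^2+\eta$ for every $l\le r$, so again (d) implies (10). Otherwise (d), which concerns at most $L/\eta$ indices, contributes at most $L/\eta\le CLI$. ∎

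## 6. Simultaneous optimality

We can now prove the computable counterparts of the theorem of O'Brien and Holt. The assumptions are those of Section 1, with $0<\alpha\le\frac12$.

**THEOREM 1.** *Fix $\eta$ at a sufficiently small absolute value. There is an absolute constant $C$ such that, for every $A$ and all non-increasing weights,*
$$\Theta_w/C\le\Lambda_w\le\Lambda_w(F^\circ)\le C\,\Theta_w .$$
*The filter $F^\circ$ does not depend on the weights. In particular, it is optimal to within an absolute constant for $X$ and $Y$ together.*

**PROOF.** By Lemmas 1 and 2, (6) and $\Theta_w\ge2L$, we need only show that $\mathcal D\le C\Theta_wI$. We may assume that $J$ is non-empty. Let $i_0$ be its least element, and let $J_p=|J\cap\{1,\dots,p\}|$.

Let $p^*$ be the largest $p\in\{0,\dots,r\}$ with $p-J_p\ge\eta p$, and take $G=\{1,\dots,p^*\}\setminus J$. With $j=|G|<r$ we have $p^*\le j/\eta$, so $G$ is one of the sets of Section 4, and its $k$ is $J_j$. Since $\pi_G^{-1}\le C^N$ and $b_i^2\le1/\eta$ on $G$,
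$$\langle\tau_G\rangle=(a\pi_G)^{-2/N}\Big(N+\sum_{i\in G}b_i^2\Big)\le CN\gamma_N . \tag{11}$$
A discarded component has $c_i^2\le8\tau\le16\ell v_G$, so
$$\mathcal D\le CL\gamma_NI . \tag{12}$$

For large $\gamma_N$ we need a better bound. Applying the failure of (b) at the last discarded index not exceeding $p$, we obtain
$$\sum_{i\in J,\ i\le p}(1-f_i)c_i^2\le MvJ_p+\big[(1+\eta)^2\tau+\eta^2pv\big]1_{\{p\ge i_0\}} .$$
If $p\le p^*$, then $\eta^2pv\le\eta Nv_G=e\eta\tau_G$. If $p>p^*$, then $\eta^2p\le J_p$. Summation by parts and (11) give
$$\mathcal D\le(1+5\eta)\langle\tau_G\rangle w_{i_0}+C_2\gamma_NI . \tag{13}$$

Next, $J\setminus\{i_0\}$ has at least $(1-2\eta)(p-j-1)_+$ elements in $\{1,\dots,p\}$. This is clear if $p-J_p\le j$. Otherwise $p>p^*$, so $1\le p-J_p<\eta p$ and $J_p-1>(1-2\eta)p$. Summing by parts again,
$$(1+\eta)I\ge W(J)\ge w_{i_0}+(1-2\eta)\sum_{i\ge j+2}w_i\ge(1-2\eta)d_jw_{i_0}. \tag{14}$$
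If $\gamma_N\le2$, use (12). Otherwise (11), (13) and (14) give $\mathcal D\le C(1+N/d_j)(\gamma_N-1)I\le C\Theta_wI$. ∎

The additional tests (c) and (d) remove the constant from the leading term.

**THEOREM 2.** *For every $\varepsilon>0$ there are $\eta$, $\nu_0$ and $C$ with the following property. For every $A$ with $\nu\ge\nu_0$, the filter $F^\sharp$ satisfies*
$$(1-\varepsilon)\Theta_w-CL\le\Lambda_w\le\Lambda_w(F^\sharp)\le(1+\varepsilon)\Theta_w+CL$$
*both for the weights of $X$ and for those of $Y$.*

**PROOF.** By Lemmas 1 and 2 and (6), it suffices to show that $\mathcal D\le[(1+O(\eta))\Theta_w+CL]I$. We keep the notation of the previous proof. Since $F^\sharp$ passes every component passed by $F^\circ$, inequalities (11)–(14) still hold.

We shall choose a small $\delta$, then a large $K$, and finally $\nu_0$, all depending only on $\eta$. If $\gamma_N\le K$, then (12) suffices. So assume that $\gamma_N>K$. For large $K$ this implies $\nu\le L$, and $\gamma_{N'}\le(1+\eta)(\gamma_{N'}-1)$ for all $N'\le N$. We first show that
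$$\langle\tau_G\rangle w_{i_0}\le(1+O(\eta))\Theta_wI . \tag{15}$$

Suppose that $h_j\le\delta N$. Then $k\le2\delta N$, and
$$\sum_{i\in G}b_i^2\le(1+1/\eta)(h_j+k)\le\frac{6\delta N}\eta,\qquad\log\pi_G^{-1}\le3\log N+4\delta N\log\frac e{2\delta\eta}.$$
For small $\delta$ and large $\nu_0$, the identity in (11) gives $\langle\tau_G\rangle\le(1+\eta)N\gamma_N$. Now (14) yields (15).

Suppose instead that $h_j>\delta N$, where we may assume $\delta N\ge1$. Put $j'=j-\lceil h_j/2\rceil$ and $N'=\nu+j'$. Then $h_{j'+1}\ge h_j/2\ge(j-j')/2$, so
$$(d_{j'}-d_j)w_1\le(j-j')w_{j'+1}\le2I .$$
With (14), this gives $d_{j'}w_{i_0}\le4I$. Also $N/2\le N'\le(1-\delta/2)N$, so $\gamma_{N'}\ge K^{\delta/2}\gamma_N$. The term $j'$ of (2) therefore shows that
$$N\gamma_Nw_{i_0}\le16K^{-\delta/2}\Theta_wI .$$
For large $K$, (15) follows from (11).

If $C_2\gamma_N\le\eta\Theta_w$, then (13) and (15) complete the proof. Otherwise $\Theta_w\le C_3\gamma_N$, where $C_3=C_2/\eta$ does not depend on $K$. By (2),
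$$K^{j/\nu}\le\gamma_N^{j/\nu}=\gamma_\nu/\gamma_N\le C_3,\qquad d_j\ge\nu/(2C_3).$$
For large $K$ and $\nu_0$, these imply $(j+1)w_1\le\eta d_jw_1\le\eta W$. Then (14) gives $I\ge(1-O(\eta))W$.

In this last case we use the bound
$$\sum w_i(1-f_i)c_i^2\le(1+O(\eta))v_\emptyset\mu_w . \tag{16}$$
For $Y$, it follows from the failure of (c) at the last discarded index. For $X$, it is immediate if the second inequality in (d) fails. If that inequality holds, every discarded index $i$ exceeds $L/\eta\ge\nu/\eta$, and so has $\mu_i\le(1+\eta)i$. The failure of (c) then gives $\sum_{i\le p}(1-f_i)c_i^2\le(1+O(\eta))v_\emptyset p$ for every $p$. Summation by parts and $W\le\mu_w$ prove (16).

Finally, $\langle v_\emptyset\rangle=ea^{-2/\nu}\le(1+\eta)e\gamma_\nu$ for large $\nu_0$. Taking expectations in (16), we obtain $\mathcal D\le(1+O(\eta))\Theta_wW\le(1+O(\eta))\Theta_wI$. ∎

## 7. Fixed number of spare equations

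For fixed $\nu$ we obtain the leading constant from a filter which takes intermediate values and depends on the weights. For measurable $\phi:(0,\infty)\to[0,1]$ put
$$\beta(\phi)=\sup_{\lambda>0}\frac{\langle(1-\phi(\lambda\chi_\nu^2))^2\rangle}\lambda,\qquad\omega(\phi)=\int_0^\infty\frac{\phi(t)^2\,t^{\nu/2-1}}{2^{\nu/2}\Gamma(\nu/2)}\,dt .$$
Let $\kappa_\nu$ be the infimum of $\beta(\phi)\omega(\phi)^{2/\nu}$ over those $\phi$ for which both are finite, such as the indicator of $(0,1]$. This product is unchanged when the argument of $\phi$ is rescaled.

**THEOREM 3.** *For fixed $\nu\ge1$ we have $0<\kappa_\nu<\infty$ and, as $\alpha\to0$,*
$$\Lambda_w=(1+o(1))\,\kappa_\nu\,(\mu_w/W)^{1+2/\nu}\,\alpha^{-2/\nu},$$
*uniformly in $r$ and in the weights.*

**PROOF.** In this proof all constants may also depend on $\nu$, and $\gamma=\gamma_\nu$.

For the upper bound, choose $\phi$ with $\beta\omega^{2/\nu}\le\kappa_\nu+\eta$, scaled so that $\omega(\phi)=\alpha(W/\mu_w)^q$. Put
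$$H=\frac1W\min\Big\{\sum_{i\notin T}w_ic_i^2:\ W(T)\le\gamma^{-1/2}W\Big\},\qquad f_i=\max\{f_i^\circ,\ \phi(R/H)\},$$
where $F^\circ$ is constructed with $\eta\alpha$ in place of $\alpha$. Note that $R$ is independent of $(H,Q)$. By Lemma 2,
$$\mathcal V\le\eta\alpha W+CLI+\langle Q\,\phi(R/H)^2\rangle .$$
If $2I>\gamma^{-1/2}W$, the last term is at most $W\le2\gamma^{1/2}I$. Otherwise $T=J$ is allowed, so $H\le(1+\eta)Q/W+C\gamma^{-1/2}$. Integrating over $R$ and using Hölder's inequality, we then bound the last term by
$$\omega(\phi)\langle QH^{\nu/2}\rangle\le(1+O(\eta)+o(1))\alpha W .$$

To bound $\mathcal D$, take $j$ from the proof of Theorem 1. If $j\ge1$, then (12) gives $\mathcal D=o(\gamma)I$. If $j=0$, then $J_p\ge(1-\eta)p$ for all $p$, so $W\le(1+O(\eta))I$. Treating the minimizing set $T$ and its complement separately,
$$\mathcal D\le8\langle\tau\rangle\gamma^{-1/2}W+W\langle H(1-\phi(R/H))^2\rangle\le(C\gamma^{1/2}+\beta(\phi))W .$$
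By (6), inequality (1) holds with factor $(1+O(\eta))\beta(\phi)+o(\gamma)$ and with $(1+O(\eta)+o(1))\alpha$ in place of $\alpha$. Rescaling $\alpha$ and letting $\eta\to0$ proves the upper bound. Comparison with Lemma 1 shows that $\kappa_\nu>0$.

For the lower bound, take any sequence of problems with $\alpha\to0$, and estimators satisfying (1). Then $\Lambda\to\infty$ by (4). All moments of $Q/W$ are bounded, so we may assume that $Q/W$ converges in law to some $\zeta$, and that $(\mu_w/W)^q\to\langle\zeta^q\rangle$.

Fix an interval $\Delta=[t,(1+\eta)t)$ with $\Pr(\zeta\in\Delta)>0$, whose ends are not atoms of $\zeta$. Let $E$ and $E'$ be the events $\|c\|_w^2/W\in\Delta$ and $\|b\|_w^2/W\in\Delta$. Put $g=\min\{1,\|\hat b\|_w/\sqrt{tW}\}$. Let $\phi(R)$ be the conditional mean of $g$, given $E$ and $R$, when $b=0$ and $\sigma=1$.

Now take $\sigma^2=\lambda\le t/\Lambda$, and let $b_1,\dots,b_r$ be independent $N(0,1-\lambda)$ variables. The law of the data given $R$ is unchanged. The events $E$ and $E'$ differ by a set of probability $o(1)$, uniformly in $\lambda$. On $E$ we have $(1-g)^2tW\le\|\hat b-c\|_w^2$, and for each $b$ the mean of the right side is at most $(\sqrt{\Lambda+1}+1)^2\lambda W$. Using this on $E\cap E'$, and $(1-g)^2\le1$ on $E\setminus E'$, we find by Jensen's inequality that
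$$\langle(1-\phi(\lambda\chi_\nu^2))^2\rangle\le\Lambda\lambda/t+o(1). \tag{17}$$
For $\lambda>t/\Lambda$ this is trivial.

For a small $\delta>0$, let $\psi(s)$ equal $1$ on $(0,\delta]$, equal $\phi(st/\Lambda)$ on $(\delta,1/\delta]$, and vanish beyond. If $\lambda\le\delta^2/(\nu^2+2\nu)$, then $\langle(1-\psi(\lambda\chi_\nu^2))^2\rangle\le\Pr(\lambda\chi_\nu^2>\delta)\le\lambda$. For larger $\lambda$, use (17) and $\Pr(\lambda\chi_\nu^2>1/\delta)\le\nu\delta\lambda$. Together these give $\beta(\psi)\le1+\nu\delta+o(1)$. Moreover,
$$\langle\phi(\chi_\nu^2)^2\rangle\ge(t/\Lambda)^{\nu/2}e^{-t/(2\delta\Lambda)}\big(\omega(\psi)-C\delta^{\nu/2}\big),\qquad\omega(\psi)\ge(\kappa_\nu/\beta(\psi))^{\nu/2}.$$
Since $\delta$ is arbitrary, at $b=0$ and $\sigma=1$ we obtain
$$\langle\|\hat b\|_w^21_E\rangle\ge tW\Pr(E)\,\langle\phi(\chi_\nu^2)^2\rangle\ge(1-o(1))\,W(\kappa_\nu/\Lambda)^{\nu/2}\,t^q\Pr(\zeta\in\Delta).$$
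Add these inequalities over finitely many intervals of a geometric grid which avoids the atoms of $\zeta$. By (1), the left sides total at most $\alpha W$. Exhausting the grid and letting $\eta\to0$ gives $\liminf\alpha\Lambda^{\nu/2}\ge\kappa_\nu^{\nu/2}\langle\zeta^q\rangle$, which is the lower bound. ∎

## 8. Conclusion

A natural choice is $\alpha=\min\{\frac12,(s_r^2\sum s_i^{-2})^{-1}\}$. The remainder in (1) is then at most $\sigma^2/\|A\|^2$ for $X$ and $\sigma^2$ for $Y$, however poor the condition of $A$. Whatever $\alpha$ is chosen, formula (2) tells an experimenter how many spare equations are needed.

Suppose that the $k$th largest singular value has order $k^{-p}$ for a fixed $p\ge0$, and that $L\le r$. Then $d_j$ has order $r$ for $j\le r/2$, and the terms of (2) with $\nu+j\ge L/2$ are $O(L)$. So $\Lambda_X$ and $\Lambda_Y$ both have order $L+\alpha^{-2/\nu}$. For large $L$, it is enough to have $\nu\ge2L/\log L$ to obtain the order $L$ which is available when $\sigma$ is known.

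Suppose instead that $s_i^2/s_{i+1}^2=\varrho$ for a fixed $\varrho<1$. The $d_j$ for $X$ are now bounded, and $N(\gamma_N-1)$ decreases with $N$. So $\Lambda_X$ has order $\nu(\alpha^{-2/\nu}-1)$, and the order $L$ requires $\nu$ to be at least proportional to $L$. If $r,\nu\to\infty$ with $\nu=o(L)$ and $2L/\nu^2\to\vartheta<\infty$, Theorem 2 gives
$$\Lambda_X\sim\nu\,\alpha^{-2/\nu}\,\sup_{j\ge0}\frac{e^{-\vartheta j}}{1+\varrho^{j+1}/(1-\varrho)} .$$
Indeed $\gamma_{\nu+j}/\gamma_\nu\to e^{-\vartheta j}$, while $\mu_X\le(1+o(1))\nu w_1/e$ because $\langle e^{\lambda Q/w_1}\rangle$ is bounded for each $\lambda<\frac12$. Thus the intermediate values of $j$ in (2) matter even for this simple spectrum.

These results have three limitations. They assume Gaussian white noise, whereas the theorem of [11] on the ideal filter needs only second moments. When $\Theta_w$ has order $L$, we have found only the order of $\Lambda_w$. For fixed $\nu$, the leading constants for $X$ and $Y$ are attained here by different filters.
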